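# LOCAL CONVERGENCE OF VANILLA SGD BY A SINGLE RECURSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient descent (SGD) with a constant step size converges linearly, with high probability, near a strong minimizer that satisfies interpolation. Yu et al. (2021) obtain this result for nonconvex finite sums from a one-step expansion, a stopped supermartingale for the escape probability, and a further recursion for the rate. We give a shorter, self-contained proof with the same constants and fewer hypotheses. The one-step estimate is a triangle inequality. A trajectory that has left the neighborhood is then assigned an artificial error that decays at exactly the target rate, so that one recursion bounds both the escape probability and the mean squared error. We also show that escape cannot be ruled out under the original assumptions.

## 1 INTRODUCTION

Consider the finite-sum problem

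$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

whose components are smooth and possibly nonconvex. SGD with constant step size $\alpha>0$ and batch size $m$ (SGD-CS) starts from a fixed $X_0=x_0$ and iterates

$$X_{k+1}=X_k-\frac{\alpha}{m}\sum_{j=1}^m\nabla f_{\xi_k^{(j)}}(X_k),\tag{2}$$

where the indices $\xi_k^{(j)}$ are independent and uniform on $\{1,\dots,N\}$.

The main result of Yu et al. (2021) is their Theorem 3, which builds on their Theorem 2 and Lemma 3. It concerns a minimizer $x^*$ at which every component gradient vanishes. For a suitable step size and radius $\epsilon$, a run started within $\sqrt\delta\,\epsilon$ of $x^*$ remains within $\epsilon$ of it with probability at least $1-\delta$. On that event, its mean squared error decays at an explicit rate $\rho<1$. The difficulty is that a step contracts only on average and only near $x^*$, so the contraction cannot simply be iterated.

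The contributions of this paper are the following.

- We prove the result by **one recursion**. If an escaped trajectory is charged the squared error $\rho^k\epsilon^2$ at time $k$, the contraction holds after every history and can be iterated. No stopping-time argument, maximal inequality or infinite series is needed.

- We keep the **same rate, radius and probability** for every batch size, while using only the first of the three original step-size conditions. We also give a short proof that interpolation is necessary.

- We settle **the status of confinement**. The statement of Theorem 2 of Yu et al. (2021) lists "the iterates stay in the neighborhood" as a conclusion, while the surrounding text and the proof use it as a hypothesis. We prove the second reading and give a counterexample to the first. Their Theorem 3 has no such hypothesis, and we prove it in full.

## 2 RELATED WORK

Linear convergence of SGD under interpolation is established in (Ma et al., 2018) for convex losses with a strongly convex average. The work (Wu et al., 2018) studies mean-square stability of linearized SGD; for batch size one, its criterion is $q\le1$, with $q$ as in Section 3.1. Splitting an iteration into a linear part and a small remainder, as we do, is the standard route to Ostrowski's theorem (Ortega & Rheinboldt, 1970).

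Escape bounds from local drift inequalities belong to classical stochastic Lyapunov theory (Kushner, 1971). The work (Qin et al., 2019) combines Kushner's bound with auxiliary processes that take a fixed artificial value after escape. The two closest arguments come from phase retrieval. The work (Tan & Vershynin, 2019, Theorem 3.1), which Yu et al. (2021) follow, uses a recursion for the rate and a supermartingale maximal inequality for escape. The work (Jeong & Güntürk, 2017, Lemmas 4.1–4.3) already avoids martingales: it compares conditional expectations for the rate and then sums over all exit times. A stopping-time analysis of over-parameterized SGD appears in (Liu et al., 2023).

Our argument is in this tradition. In particular, the geometric weight comes from the supermartingale $\|X_{\tau\wedge k}-x^*\|^2/\rho^{\tau\wedge k}$ of Yu et al. (2021), where $\tau$ is the exit time. Our quantity $D_k/\rho^k$ agrees with it before escape and equals $\epsilon^2$ afterwards. What we claim is a simpler proof, not a new stability principle.

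## 3 PRELIMINARIES

### 3.1 NOTATIONS

Vectors carry the Euclidean norm and matrices the Frobenius norm. The only property of the latter that we use is $\|Mx\|\le\|M\|\|x\|$. Let $\mathcal N$ be the open ball of radius $\epsilon>0$ about the minimizer $x^*$. Write

$$H_i(x)=\nabla^2f_i(x),\quad H_i^*=H_i(x^*),\quad H^*=\frac1N\sum_iH_i^*,\quad \Sigma^*=\frac1N\sum_i(H_i^*)^2-(H^*)^2,$$

and let $T_i(x)=x-\alpha\nabla f_i(x)$. The rate of Yu et al. (2021) is

$$\rho=\lambda_{\max}\big(I-2\alpha H^*+\alpha^2(H^*)^2+\alpha^2\Sigma^*+\alpha^2L^2\epsilon^2I+2\alpha L\epsilon I\big),$$

with $L$ as in (A.2) below. The first four terms add up to the average of the matrices $(I-\alpha H_i^*)^2$. Hence

$$\rho=q+2\alpha L\epsilon+(\alpha L\epsilon)^2,\qquad q:=\lambda_{\max}\Big(\frac1N\sum_i(I-\alpha H_i^*)^2\Big)\ge0.\tag{3}$$

### 3.2 ASSUMPTIONS

The original assumptions are these.

(A.1) $f$ is the finite sum in Eq.(1).

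(A.2) Every $f_i$ is $C^2$, and $\|H_i(x)-H_i^*\|\le L\|x-x^*\|$.

(A.3) $H^*\succ0$.

*Interpolation* means that $\nabla f_i(x^*)=0$ for all $i$. Besides $\rho<1$, Yu et al. (2021) require

$$\alpha\le\min_i\Big\{\frac1{\lambda_{\max}(H_i^*)},\ \frac1{2\lambda_{\max}(H^*)},\ \frac{\lambda_{\min}(H^*)}{L}\Big\},\tag{4a}$$

$$\alpha<2\lambda_{\min}\big(S^{-1/2}(H^*-L\epsilon I)S^{-1/2}\big),\qquad S=(H^*)^2+\Sigma^*+L^2\epsilon^2I.\tag{4b}$$

**Remark 1.** The results of Section 4 use none of (A.3), (4a) and (4b). The role of (A.3) is to make $\rho<1$ attainable. Since $\rho=1-2\alpha(\lambda_{\min}(H^*)-L\epsilon)+O(\alpha^2)$, it suffices to take $L\epsilon<\lambda_{\min}(H^*)$ and $\alpha$ small.

**Definition 1** (Yu et al., 2021). *Call $x^*$ a point of attraction if, for some open ball about it, every run started in the ball remains there and satisfies $\mathbb E\|X_k-x^*\|\to0$. Call it a point of strong attraction if, for some neighborhood and some $r\in[0,1)$, every run started in the neighborhood remains there and satisfies $\mathbb E\|X_k-x^*\|^2\le r^k\|x_0-x^*\|^2$.*

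## 4 RESULTS FOR NONCONVEX FUNCTIONS

We treat necessity first and sufficiency second. The two parts are independent, and Appendix A.1 contains all the proofs.

### 4.1 NECESSARY CONDITION

**Theorem 1.** *Assume (A.1) and (A.2). If $X_k\to x^*$ in probability for some starting point, then interpolation holds. In particular, it holds at every point of attraction.*

### 4.2 SUFFICIENT CONDITION

#### 4.2.1 ONE STEP IN THE LOCAL NEIGHBORHOOD

**Lemma 1.** *Assume (A.1), (A.2), interpolation and $\rho<1$. If $x^+$ is obtained from $x\in\mathcal N$ by one step of Eq.(2), then*

$$\mathbb E\|x^+-x^*\|^2\le\rho\|x-x^*\|^2.$$

#### 4.2.2 CONFINEMENT AND RATE TOGETHER

Let $E_k=\{X_0,\dots,X_k\in\mathcal N\}$, and let $E=\bigcap_kE_k$ be the event that the run never leaves $\mathcal N$.

**Theorem 2.** *Assume (A.1), (A.2), interpolation and $\rho<1$. For every $x_0\in\mathcal N$ and $k\ge0$,*

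$$\mathbb E\big[\|X_k-x^*\|^2\,1_{E_k}\big]+\rho^k\epsilon^2P(E_k^c)\le\rho^k\|x_0-x^*\|^2.\tag{5}$$

*Moreover, the following hold.*

*(a) If $\|x_0-x^*\|\le\sqrt\delta\,\epsilon$ with $\delta\in[0,1)$, then*

$$P(E)\ge1-\delta\qquad\text{and}\qquad\mathbb E\big[\|X_k-x^*\|^2\,1_E\big]\le\rho^k\|x_0-x^*\|^2\quad\text{for all }k.$$

*(b) If every trajectory from $x_0$ stays in $\mathcal N$, then $\mathbb E\|X_{k+1}-x^*\|^2\le\rho\,\mathbb E\|X_k-x^*\|^2$ for all $k$. If the trajectories from every $x_0\in\mathcal N$ stay in $\mathcal N$, then $x^*$ is a point of strong attraction.*

Part (a) contains Lemma 3 and Theorem 3 of Yu et al. (2021), with the same event $E$. Part (b) contains their Theorem 2 under its confinement hypothesis.

**Remark 2.** For $\rho>0$, the same proof gives two refinements of part (a), both of a known type. The first is $P(E)\ge1-\rho\delta$, as in (Jeong & Güntürk, 2017). The second is a pathwise bound in the style of (Kushner, 1971): with probability at least $1-\delta$, we have $\|X_k-x^*\|^2<\rho^k\epsilon^2$ for all $k$ simultaneously.

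## 5 CASE STUDIES ON CONFINEMENT

The hypothesis of Theorem 2(b) may hold or fail. It holds under interpolation if $L\epsilon I\preceq H_i^*\preceq\alpha^{-1}I$ for every $i$ (Example 1 in Appendix A.2). On the other hand, consider

$$f_1(u,v)=u^2+\frac{u^3-v^3}{6},\qquad f_2(u,v)=v^2-\frac{u^3-v^3}{6},\tag{6}$$

with $x^*=0$, $\alpha=1/2$ and $\epsilon=1/4$. This problem satisfies (A.1)–(A.3), interpolation, $\rho<1$, (4a) and (4b). Yet for every batch size there are starting points arbitrarily close to $x^*$ from which $\mathbb E\|X_k-x^*\|\to\infty$ (Example 2). Thus the original assumptions alone do not make $x^*$ a point of attraction, and the indicator $1_E$ in Theorem 2(a) cannot be removed.

## 6 DISCUSSION

The table lists what each of the closest proofs needs once a one-step estimate is available.

| Proof | Rate | Escape probability |
|---|---|---|
| Tan & Vershynin (2019) | recursion before the exit time | stopped supermartingale and maximal inequality |
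| Jeong & Güntürk (2017) | comparison of expectations under two conditionings, then a recursion | decomposition by exit time and an infinite telescoping sum |
| Yu et al. (2021) | recursion before the exit time | stopped, weighted supermartingale |
| This paper | first term of Eq.(5) | second term of Eq.(5) |

Eq.(5) itself comes from an induction with two cases, in which every expectation is a finite average.

Lemma 1 replaces the term-by-term expansion in Eqs.(11)–(13) of Yu et al. (2021) and avoids two gaps in it. That expansion uses $I-\alpha H_i^*\preceq I$, which requires the unstated condition $H_i^*\succeq0$. It also moves an expectation inside a maximum over the batch, which does not in general preserve an upper bound when $m>1$. The triangle inequality in $L^2$ needs neither step.

## 7 CONCLUSION

The local convergence theorem for SGD-CS follows, with its original constants, from a triangle inequality and one scalar recursion. The only step-size condition needed is $\rho<1$. The restriction to a high-probability event is unavoidable under these assumptions.

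## REFERENCES

H. Jeong and C. S. Güntürk. Convergence of the randomized Kaczmarz method for phase retrieval. arXiv:1706.10291, 2017.

H. J. Kushner. *Introduction to Stochastic Control*. Holt, Rinehart and Winston, 1971.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

S. Ma, R. Bassily, and M. Belkin. The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

R. Mulayoff and S. U. Stich. On the stability of nonlinear dynamics in GD and SGD: beyond quadratic potentials. Preprint, 2026. (Cited from memory, for attribution only.)

J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

Y. Qin, M. Cao, and B. D. O. Anderson. Lyapunov criterion for stochastic systems and its applications in distributed computation. arXiv:1902.04332, 2019.

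Y. S. Tan and R. Vershynin. Phase retrieval via randomized Kaczmarz: theoretical guarantees. *Information and Inference*, 2019. arXiv:1706.09993.

L. Wu, C. Ma, and W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. *NeurIPS*, 2018.

Y. Yu, J. Wang, W. Li, and Y. Zhang. The simpler the better: vanilla SGD revisited. 2021. All statement and equation numbers refer to the version titled *Training by vanilla SGD with larger learning rates*.

## A APPENDIX

Throughout the appendix we translate coordinates so that $x^*=0$.

### A.1 PROOFS FOR SECTION 4

*Proof of Theorem 1.* Fix $i$. With probability $N^{-m}$, independently of $X_k$, all indices of batch $k$ equal $i$, and then $X_{k+1}=T_i(X_k)$. Hence, for every $\eta>0$,

$$P(\|T_i(X_k)\|>\eta)\le N^mP(\|X_{k+1}\|>\eta)\to0.$$

By continuity, $T_i(X_k)$ also tends to $T_i(0)$ in probability. Therefore $T_i(0)=0$, that is, $\nabla f_i(0)=0$. The last assertion holds because convergence in mean implies convergence in probability. $\square$

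*Proof of Lemma 1.* Since $\nabla f_i(0)=0$,

$$T_i(x)=(I-\alpha H_i^*)x-\alpha\int_0^1\big(H_i(tx)-H_i^*\big)x\,dt.\tag{7}$$

For uniformly random $i$, the first term has mean square at most $q\|x\|^2$, by the definition of $q$. The second has norm at most $\alpha L\epsilon\|x\|$, by (A.2). The vector $x^+$ is an average of $m$ random vectors, each distributed as $T_i(x)$. The triangle inequality in $L^2$ thus gives

$$\big(\mathbb E\|x^+\|^2\big)^{1/2}\le(\sqrt q+\alpha L\epsilon)\|x\|.$$

By Eq.(3), $q\le\rho<1$, and so $(\sqrt q+\alpha L\epsilon)^2\le q+2\alpha L\epsilon+(\alpha L\epsilon)^2=\rho$. $\square$

*Proof of Theorem 2.* If $\rho=0$, Lemma 1 gives $X_k=0$ for all $k\ge1$, and every claim is immediate. Let $\rho>0$ and define

$$D_k=\begin{cases}\|X_k\|^2&\text{on }E_k,\\ \rho^k\epsilon^2&\text{on }E_k^c.\end{cases}$$

Fix the batches that produced $X_1,\dots,X_k$, and average over the next batch.

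- If $E_k$ fails, then $D_{k+1}=\rho D_k$.
- If $E_k$ holds, then $D_{k+1}\le\|X_{k+1}\|^2$: this is an equality when $X_{k+1}\in\mathcal N$, and otherwise $\rho^{k+1}\epsilon^2\le\epsilon^2\le\|X_{k+1}\|^2$. By Lemma 1, the average of $D_{k+1}$ is at most $\rho\|X_k\|^2=\rho D_k$.

Consequently,

$$\mathbb ED_{k+1}\le\rho\,\mathbb ED_k.\tag{8}$$

Iterating from $D_0=\|x_0\|^2$ gives Eq.(5).

For (a), the first term of Eq.(5) gives the error bound, because $E\subseteq E_k$. The second gives $P(E_k^c)\le\|x_0\|^2/\epsilon^2\le\delta$, and $E_k$ decreases to $E$.

In (b) we have $D_k=\|X_k\|^2$, so the two claims are Eq.(8) and Eq.(5). $\square$

*Proof of Remark 2.* For the first refinement, set $D_k=\rho^{k-1}\epsilon^2$ on $E_k^c$, noting that $E_0^c$ is empty. Both cases above remain valid because $\rho^k\epsilon^2\le\epsilon^2$. They give $P(E_k^c)\le\rho\delta$.

For the second, keep the value $\rho^k\epsilon^2$ and redefine $E_k=\{\|X_j\|^2<\rho^j\epsilon^2\text{ for all }j\le k\}$. We still have $X_k\in\mathcal N$ on $E_k$, and $\rho^{k+1}\epsilon^2\le\|X_{k+1}\|^2$ on $E_k\setminus E_{k+1}$. The proof is otherwise unchanged. $\square$

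### A.2 EXAMPLES

**Example 1. (Confinement holds.)** Assume (A.1), (A.2), interpolation and $L\epsilon I\preceq H_i^*\preceq\alpha^{-1}I$ for every $i$. For $x\in\mathcal N$, Eq.(7) gives

$$\|T_i(x)\|\le(1-\alpha L\epsilon)\|x\|+\alpha L\epsilon\|x\|=\|x\|.$$

The same bound holds for any average of the $T_i(x)$, so no trajectory leaves $\mathcal N$.

**Example 2. (Confinement fails.)** For the functions in Eq.(6), we have $f(u,v)=(u^2+v^2)/2$, both component gradients vanish at $0$, and

$$H_1(u,v)=\operatorname{diag}(2+u,-v),\qquad H_2(u,v)=\operatorname{diag}(-u,2+v).$$

Thus $L=1$ and $H^*=\Sigma^*=I$. With $\alpha=1/2$ and $\epsilon=1/4$, we get $q=1/2$ and $\rho=49/64$. Conditions (4a) and (4b) read $\alpha\le1/2$ and $\alpha<8/11$, so both hold.

We use the idea that repeating one unstable batch can dominate an expectation (cf. Mulayoff & Stich, 2026). Start at $(0,v_0)$ with any $v_0>0$. With probability $2^{-mk}$, the first $k$ batches contain only the index $1$. In that case $X_k=(0,v_k)$, where

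$$v_{k+1}=v_k+v_k^2/4.$$

Each step adds at least $v_0^2/4$, so $v_n\ge8$ for some $n$. In particular $P(E)<1$. Since $v_{k+1}/4\ge(v_k/4)^2$, we also have $v_{n+j}/4\ge2^{2^j}$ for all $j\ge0$. Therefore

$$\mathbb E\|X_{n+j}\|\ge2^{\,2^j-m(n+j)}\to\infty\qquad(j\to\infty).$$

As $v_0$ can be arbitrarily small, $0$ is neither a point of attraction nor a point of strong attraction.
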